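# Unregularized Gradient Descent-Ascent and Smoothing by Noise in Continuous-Time Risk-Averse Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient descent-ascent method of Velho, Auriol and Bonalli for controlling stochastic differential equations under a coherent risk measure. Their analysis needs a concavifying parameter $\gamma>0$, states no rate, and yields weak limit points that are critical up to $O(\gamma)$. We remove this parameter. For control-affine dynamics with a Lipschitz closed loop and a quadratic control penalty, the unregularized iteration with decreasing descent steps converges in norm to the set of exact critical controls, for every finite coherent risk measure on $L^2$.

Our main result assumes that a bounded diffusion acts in every control direction, that the cost is a state cost plus a quadratic control penalty, and that the risk measure is law invariant and concave under mixtures, as CV@R is. We prove that the risk-averse objective then has a Lipschitz gradient on bounded sets, even if the cost has atoms. With a constant descent step and growing ascent steps, the iteration reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ steps, whereas the optimal complexity for general non-convex/concave problems is $\Theta(\varepsilon^{-3})$. For additive noise, Lipschitz state costs and open-loop controls, we find the best possible upper curvature bound. It gives $O(\varepsilon^{-2}\sqrt{\log(2/\alpha)})$ steps for $\mathrm{CV@R}_\alpha$.

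**Keywords:** Gradient descent-ascent; Coherent risk measures; Stochastic optimal control; Regularization by noise; Risk-averse control

## 1. Introduction

A control law that performs well on average may still fail badly on rare trajectories. Risk-averse optimal control addresses this by minimizing $\Phi(u)=\rho(J(u))$, where $J(u)$ is the random cost of a control $u$ and $\rho$ is a coherent risk measure, such as the Conditional Value-at-Risk (CV@R) [1]. The function $\Phi$ is in general neither convex nor differentiable. Necessary optimality conditions are known [2], but they do not by themselves provide an algorithm.

Velho, Auriol and Bonalli [3] write the problem in min-max form and apply gradient descent-ascent. Following [4], they make the inner problem strongly concave with a parameter $\gamma>0$. For a descent step of order $\gamma^3$, they show that the increments of the iterates vanish. For control-affine systems, they show that weak limit points satisfy a first-order condition up to $O(\gamma)$, and a second limit $\gamma\to0$ removes the error. They leave open the convergence of the iteration with $\gamma=0$.

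General min-max theory has since reached sharp bounds. For smooth non-convex/concave problems, plain descent-ascent finds an $\varepsilon$-stationary point of the Moreau envelope of $\Phi$ in $O(\varepsilon^{-6})$ steps [5]. The optimal deterministic first-order complexity is $\Theta(\ell^2D\Delta\,\varepsilon^{-3})$, where $\ell$ is the smoothness constant, $D$ the Euclidean diameter of the dual set and $\Delta$ the initial gap [6]. A single-loop method attains this order [7]. The prox-linear method needs only $O(\varepsilon^{-2})$ outer iterations, but solves a convex subproblem in each [8]. In function spaces, risk-averse problems have been treated by augmented Lagrangian methods, which also rely on subproblems [9, 10]. Compactness properties of control-affine ensembles are studied in [11].

Faster rates can be expected when $\Phi$ is smooth. The classical gradient formulas for CV@R assume regularity of the law of the cost near its quantile [12, 13]. The smoothness results of [14] require a smooth distortion function, which excludes CV@R. Miller and Yang [15] obtain differentiability in the auxiliary variable of the risk measure by combining convexity and semiconcavity, under a semiconcavity assumption on the integrand.

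In this paper, we analyze the iteration of [3] with $\gamma=0$. Our contribution has three parts.

1. For every finite coherent risk measure on $L^2$, decreasing descent steps give asymptotic criticality when $\Phi$ is coercive. In the control-affine setting, the iterates converge in norm to the set of exact critical controls (Theorem 5.2).
2. Suppose that the noise is matched to the control, that the control enters the cost directly only through a quadratic penalty, and that $\rho$ is law invariant and concave under mixtures (Setting C). Then $\Phi$ has a Lipschitz gradient on bounded sets, with no assumption on the law of the cost (Theorem 4.2). With a constant descent step and large enough ascent steps, the iteration needs $O(\varepsilon^{-2})$ steps (Theorem 5.3). Each step uses one gradient and one projection.
3. If moreover the noise is additive, the state costs are Lipschitz and the controls are open loop, the upper curvature of $\Phi$ is governed by $\rho(|\xi|)$, with $\xi$ a standard Gaussian. The resulting bound is optimal for each such $\rho$ (Theorem 4.3 and Proposition 6.1). For $\mathrm{CV@R}_\alpha$, it replaces the $O(\alpha^{-1/2}\varepsilon^{-3})$ steps given by [6] with $O(\varepsilon^{-2}\sqrt{\log(2/\alpha)})$ steps (Corollary 5.4).

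These rates do not contradict the lower bound of [6], since they concern a smaller class of problems. As in [3], expectations are assumed to be computed exactly.

The first part adapts the Moreau envelope argument of [5, 16] and the compactness argument of [3]. The other two use classical tools: Girsanov's theorem, Gaussian integration by parts, and the fact that a function both semiconvex and semiconcave has a Lipschitz gradient [17]. The new point is that $\Phi$ has both properties. The risk measure is convex in the random cost, which depends smoothly on $u$ path by path. It is concave in the law of the cost, which depends smoothly on $u$ through a change of measure.

Section 2 recalls facts on risk measures, and Section 3 states the problem. Section 4 presents the algorithm and the smoothness theorems. Section 5 proves convergence, and Section 6 shows the limits of the results. Technical proofs are in the appendix.

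## 2. Notations and Preliminary Results

Let $W$ be a $d$-dimensional Wiener process on $[0,T]$, with its augmented filtration $(\mathcal F_t)$. We write $L^r$ for $L^r(\Omega,\mathcal F_T,\mathbb P)$ and $\|\cdot\|_r$ for its norm. This probability space has no atoms. For a process $Z$, we set $Z^*=\sup_{t\le T}|Z_t|$. The letter $\xi$ denotes a standard Gaussian variable, and $C$ a constant that may change from line to line.

A map $\rho:L^2\to\mathbb R$ is a *finite coherent risk measure* if it is convex, monotone and positively homogeneous, and $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$. By restriction, this includes the risk measures on $L^1$ considered in [3].

**Theorem 2.1** ([1, Chapter 6]). *The set $\mathcal A=\partial\rho(0)$ is a nonempty, convex, closed and bounded subset of $L^2$. Its elements are nonnegative and have mean one. Moreover,*
$$\rho(Z)=\max_{\zeta\in\mathcal A}\mathbb E[\zeta Z],\qquad \rho'(Z;H)=\max_{\zeta\in\partial\rho(Z)}\mathbb E[\zeta H],$$
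*where $\partial\rho(Z)$ is the set of maximizers in the first formula.*

In particular, $\rho$ is Lipschitz on $L^2$. We fix an upper bound $D>0$ for the diameter of $\mathcal A$. The main example is
$$\mathrm{CV@R}_\alpha(Z)=\inf_{t\in\mathbb R}\big\{t+\alpha^{-1}\mathbb E(Z-t)_+\big\},\qquad \alpha\in(0,1].$$
Here $\mathcal A=\{\zeta:\mathbb E\zeta=1,\ 0\le\zeta\le1/\alpha\}$, and one may take $D^2=2/\alpha$.

**Definition 2.2.** The risk measure $\rho$ is *mixture concave* if $\rho(Z)$ depends only on the law of $Z$ and is a concave function of this law.

CV@R is mixture concave, as an infimum of affine functions of the law. So are all spectral risk measures that are finite on $L^2$, and the higher-moment measures $\inf_t\{t+a\|(Z-t)_+\|_r\}$ with $a>1$ and $1\le r\le2$. Not every law-invariant coherent risk measure has this property [18].

## 3. Problem Formulation

As in [3], a control is a pair $u=(v,\lambda)$ in the Hilbert space $\mathcal U=L^2([0,T],\mathbb R^m)\times\mathbb R^q$. We denote by $B_R$ its closed ball of radius $R$ about the origin. The state $X=X_u$ solves
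$$dX_t=b(t,X_t,w_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad w_t=v(t)+K_\lambda(X_t),\tag{1}$$
with a deterministic initial condition $X_0\in\mathbb R^n$. The running and terminal costs are $f$ and $g$.

All data are Borel, and the following conditions hold uniformly in $t$.

- The derivative $\partial_x\sigma$ is bounded and Lipschitz in $x$.
- The functions $f(t,x,w)$ and $g(x)$ are nonnegative and have Lipschitz gradients in $(x,w)$.
- The values of $b$, $\sigma$, $f$ and $\nabla f$ at $(x,w)=0$ are bounded.
- The map $(\lambda,x)\mapsto K_\lambda(x)$ has a Lipschitz gradient, with $|\partial_xK|\le C(1+|\lambda|)$ and $|\partial_\lambda K|\le C(1+|x|)$.

### 3.1. Setting A: general non-linear systems

The gradient $\nabla_{x,w}b$ is bounded and Lipschitz, and
$$J(u)=\int_0^Tf(t,X_t,w_t)\,dt+g(X_T).$$
We assume that $\rho(J(u))\to\infty$ as $\|u\|\to\infty$. This replaces the assumption of a globally Lipschitz $\nabla J$ in [3, Proposition 5.1].

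### 3.2. Setting B: control-affine systems

Here $b=b_0(t,x)+G(t,x)w$. The matrix $G$ is bounded, and $\partial_xb_0$ and $\partial_xG$ are bounded and Lipschitz. The cost is
$$J(u)=c\|u\|^2+J_X(u),\qquad J_X(u)=\int_0^Tf(t,X_t)\,dt+g(X_T),\qquad c>0.\tag{2}$$
We also require $|\partial_xG(t,x)|\,|K_\lambda(x)|$ to be bounded for $\lambda$ in bounded sets. This makes the closed-loop drift Lipschitz in $x$, a property used implicitly in [3]. It holds if the feedback is bounded or if $G$ does not depend on $x$.

### 3.3. Setting C: matched noise

The dynamics are those of Setting A or Setting B, the cost is (2), and $\rho$ is mixture concave. We assume that
$$\partial_wb(t,x,w)=\sigma(t,x)\,\Gamma(t,x,w)\quad\text{for a bounded Borel map }\Gamma,\tag{3}$$
and that at least one of $\sigma$ and $\partial_\lambda K$ is bounded.

Condition (3) is automatic when $\sigma\sigma^\top$ is uniformly positive definite. It also covers degenerate systems, such as a mechanical system driven by a control force and a random force in the same directions.

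We call *additive case* the following special case of Settings B and C:
$$u=w=v,\qquad \sigma=\sigma(t),\qquad b=b_0(t,x)+\sigma(t)\Gamma(t)w,\qquad|\Gamma(t)|\le\kappa,$$
with $\partial_xf$ and $\partial_xg$ bounded. A fixed feedback may be included in $b_0$. Equation (1) is then an ordinary integral equation forced by the path $\int_0^\cdot\sigma\,dW$. By Grönwall's lemma, there are constants $L_0$ and $\ell_0$ such that, for every continuous forcing path and all $u,h$,
$$|J_X(u+h)-J_X(u)|\le L_0\|h\|,\qquad |J_X(u+h)-J_X(u)-DJ_X(u)h|\le\tfrac{\ell_0}2\|h\|^2.\tag{4}$$
These constants do not depend on $\rho$.

### 3.4. Optimization problem

The problem is
$$\min_{u\in\mathcal U}\Phi(u),\qquad\Phi(u)=\rho(J(u))=\max_{\zeta\in\mathcal A}\mathcal L(u,\zeta),\qquad\mathcal L(u,\zeta)=\mathbb E[\zeta J(u)].$$
In all three settings, $\Phi$ is nonnegative and has bounded sublevel sets. We define the *dual gap*
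$$\delta(u,\zeta)=\Phi(u)-\mathcal L(u,\zeta)\ge0,\qquad\zeta\in\mathcal A.$$

**Lemma 3.1.** *In each setting and for each $r\ge2$, the map $J:\mathcal U\to L^r$ is Fréchet differentiable. For $u$ and $u+h$ in a fixed ball,*
$$\|J(u)\|_r\le C,\qquad\|DJ(u)h\|_r\le C\|h\|,\qquad\|J(u+h)-J(u)-DJ(u)h\|_r\le C\|h\|^2.$$

The proof is in Appendix A.1. We write $\nabla\mathcal L(u,\zeta)$ for the gradient in $u$, which is denoted $\mathbb E[\zeta\nabla J(u)]$ in [3]. By the lemma, on each ball there are $L\ge1$ and $\ell>0$ such that, for all $\zeta\in\mathcal A$,
$$\|\nabla\mathcal L(u,\zeta)\|\le L,\qquad|\mathcal L(u+h,\zeta)-\mathcal L(u,\zeta)-\langle\nabla\mathcal L(u,\zeta),h\rangle|\le\tfrac\ell2\|h\|^2.\tag{5}$$
On that ball, $\Phi$ is therefore $L$-Lipschitz and $\Phi+\frac\ell2\|\cdot\|^2$ is convex.

### 3.5. Necessary conditions for optimality

Set $\partial\Phi(u)=\{\nabla\mathcal L(u,\zeta):\zeta\in\mathcal A,\ \delta(u,\zeta)=0\}$. The following condition is standard [2, 3].

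**Proposition 3.2.** *If $\Psi$ is differentiable and $u$ is a local minimizer of $\Phi+\Psi$, then $-\nabla\Psi(u)\in\partial\Phi(u)$.*

*Proof.* Theorem 2.1 and Lemma 3.1 give $\Phi'(u;h)=\max_{p\in\partial\Phi(u)}\langle p,h\rangle$. This is at least $-\langle\nabla\Psi(u),h\rangle$ for every $h$. Since $\partial\Phi(u)$ is convex and weakly compact, the separation theorem gives the claim. ∎

We call $u$ *critical* if some $\zeta\in\mathcal A$ satisfies
$$\nabla\mathcal L(u,\zeta)=0\qquad\text{and}\qquad\delta(u,\zeta)=0.\tag{6}$$
The results of [3] on limit points state only the first equality. The second one matters: for CV@R we have $1\in\mathcal A$, so the first holds at every critical point of the risk-neutral problem.

## 4. Ascent-Descent Algorithm

### 4.1. Update rule

Starting from $u_0\in\mathcal U$ and $\zeta_0\in\mathcal A$, we iterate
$$u_{k+1}=u_k-\eta_k\nabla\mathcal L(u_k,\zeta_k),\qquad\zeta_{k+1}=\mathcal P_{\mathcal A}\big(\zeta_k+\beta_kJ(u_k)\big),\tag{7}$$
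where $\mathcal P_{\mathcal A}$ is the projection in $L^2$. This is the unregularized rule (13) of [3], with positive steps that may depend on $k$. We write
$$p_k=\nabla\mathcal L(u_k,\zeta_k),\qquad\delta_k=\delta(u_k,\zeta_k),\qquad\delta_k'=\delta(u_k,\zeta_{k+1}).$$

**Lemma 4.1.** *We have $\delta_k'\le D^2/\beta_k$ and $\delta_k-\delta_k'\ge\beta_k(\delta_k')^2/D^2$.*

*Proof.* The projection satisfies
$$\beta_k\,\mathbb E[(\zeta-\zeta_{k+1})J(u_k)]\le\mathbb E[(\zeta_{k+1}-\zeta_k)(\zeta-\zeta_{k+1})]\qquad\text{for all }\zeta\in\mathcal A.\tag{8}$$
Taking $\zeta\in\partial\rho(J(u_k))$ gives $\beta_k\delta_k'\le D\|\zeta_{k+1}-\zeta_k\|_2\le D^2$. Taking $\zeta=\zeta_k$ gives $\beta_k(\delta_k-\delta_k')\ge\|\zeta_{k+1}-\zeta_k\|_2^2$. Both claims follow. ∎

### 4.2. Computation of gradients

For $h=(\nu,\mu)\in\mathcal U$, let $Y$ solve the linearized equation
$$dY=(\partial_xb\,Y+\partial_wb\,\dot w)\,dt+\partial_x\sigma\,Y\,dW,\qquad \dot w=\nu+\partial_\lambda K\,\mu+\partial_xK\,Y,\qquad Y_0=0,$$
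with coefficients evaluated along $X_u$. Then
$$DJ(u)h=\int_0^T(\partial_xf\,Y+\partial_wf\,\dot w)\,dt+\partial_xg\,Y_T,\tag{9}$$
with the additional term $2c\langle u,h\rangle$ for the cost (2). This determines $\nabla\mathcal L$.

The next theorem shows that in Setting C the same formula computes the gradient of $\Phi$, with an error controlled by the dual gap.

**Theorem 4.2.** *In Setting C, $\Phi$ is Fréchet differentiable and $\nabla\Phi$ is Lipschitz on bounded sets. For each ball there is a constant $\Lambda\ge L$ such that, for $u$ and $u+h$ in the ball and all $\zeta\in\mathcal A$,*
$$|\Phi(u+h)-\Phi(u)-\langle\nabla\Phi(u),h\rangle|\le\tfrac\Lambda2\|h\|^2,\tag{10}$$
$$\|\nabla\Phi(u)-\nabla\mathcal L(u,\zeta)\|^2\le4\Lambda\,\delta(u,\zeta),\tag{11}$$
$$\delta(u+h,\zeta)\le2\,\delta(u,\zeta)+2\Lambda\|h\|^2.\tag{12}$$

The proof is in Appendix A.3. The maximizer $\zeta$ need not be unique, but by (11) all maximizers give the same gradient. Inequalities (11) and (12) will play the role that strong concavity plays in [3].

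**Theorem 4.3.** *In the additive case, let*
$$\Lambda_\rho=2c+\kappa L_0\,\rho(|\xi|).$$
*Then $\Phi-\frac{\Lambda_\rho}2\|\cdot\|^2$ is concave on $\mathcal U$. Inequalities (10)–(12) hold on all of $\mathcal U$ with $\Lambda=\max\{\Lambda_\rho,\,2c+\ell_0\}$.*

The proof is in Appendix A.4.

## 5. Convergence Results

Fix $R$ such that $\{\Phi\le2\Phi(u_0)+2\}\subset B_R$. We pass to the limit with the following lemma, proved in Appendix A.2.

**Lemma 5.1.** *Let $y_k\in\mathcal U$ and $z_k\in\mathcal A$ satisfy $\nabla\mathcal L(y_k,z_k)\to0$ and $\delta(y_k,z_k)\to0$.*

1. *If $y_k\to y$ in norm and $z_k\rightharpoonup z$, then $(y,z)$ satisfies (6).*
2. *In Setting B, $y_k\rightharpoonup y$ implies $y_k\to y$ in norm.*

### 5.1. Convergence in Settings A and B

**Theorem 5.2.** *Consider Setting A or B, with any finite coherent risk measure on $L^2$. Given $u_0$ and $\beta>0$, there is $\epsilon_0>0$ with the following property. Suppose that $(\eta_k)$ is nonincreasing and*
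$$\beta_k\ge\beta,\qquad\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^{3/2}\le\epsilon_0.$$
*Then the iterates (7) stay in $B_R$ and satisfy the following.*

1. *The values $\Phi(u_k)$ converge. There are controls $\hat u_k$ with $\|u_k-\hat u_k\|\to0$ and $\operatorname{dist}(0,\partial\Phi(\hat u_k))\to0$. Every strong limit point of $(u_k)$ is critical.*
2. *In Setting B, $(u_k)$ is relatively compact in norm, and its distance to the set of critical controls tends to zero. If $B_R$ contains at most countably many critical controls, then $(u_k)$ converges.*

For example, one may take $\beta_k$ constant and $\eta_k=\eta(k+1)^{-a}$, with $2/3<a\le1$ and $\eta$ small.

*Proof.* Take $L$ and $\ell$ from (5) on $B_{R+2}$, and set $\tau=\min\{1/(2\ell),1/(4L^2)\}$. For $u\in B_{R+1}$, define
$$\psi(u)=\min_{y\in B_{R+2}}\Big\{\Phi(y)+\frac{\|y-u\|^2}{2\tau}\Big\}.$$
The objective is strongly convex with modulus at least $1/(2\tau)$. Hence the minimizer $\hat u$ exists, is unique, and is $2$-Lipschitz in $u$.

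Let $s=\|\hat u-u\|$. From $s^2/(2\tau)\le\Phi(u)-\Phi(\hat u)\le Ls$ we get $s\le1/(2L)$. Thus $\hat u$ is interior to $B_{R+2}$, and by Proposition 3.2,
$$\frac{u-\hat u}\tau\in\partial\Phi(\hat u),\qquad0\le\Phi(u)-\psi(u)\le Ls\le\tfrac12.\tag{13}$$
For $\zeta\in\mathcal A$, the inequality $\Phi(\hat u)\ge\mathcal L(\hat u,\zeta)$ and (5) give
$$\langle\nabla\mathcal L(u,\zeta),\hat u-u\rangle\le\Phi(\hat u)-\Phi(u)+\delta(u,\zeta)+\tfrac\ell2s^2\le\delta(u,\zeta)-\frac{s^2}{4\tau}.\tag{14}$$

Take $\epsilon_0$ small enough that $\eta_0L\le1$, and suppose $u_k\in B_R$. Then $u_{k+1}\in B_{R+1}$. Using $\hat u_k$ as a competitor in $\psi(u_{k+1})$ and applying (14),
$$\psi(u_{k+1})\le\psi(u_k)+\frac{\eta_k\delta_k}\tau-\frac{\eta_ks_k^2}{4\tau^2}+\frac{L^2\eta_k^2}{2\tau}.$$
Young's inequality and Lemma 4.1 give
$$\eta_k\delta_k'\le\sqrt{\eta_k}\,\frac{\beta(\delta_k')^2}{D^2}+\frac{D^2\eta_k^{3/2}}{4\beta}\le\sqrt{\eta_k}\,(\delta_k-\delta_k')+C\eta_k^{3/2}.$$
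We also have $\delta_{k+1}\le\delta_k'+2L^2\eta_k$ and $\eta_{k+1}\le\eta_k\le1$. Therefore
$$\eta_k\delta_k\le2\sqrt{\eta_k}\,(\delta_k-\delta_k')+C\eta_k^{3/2}\le2\sqrt{\eta_k}\,\delta_k-2\sqrt{\eta_{k+1}}\,\delta_{k+1}+C\eta_k^{3/2}.$$
Hence $V_k=\psi(u_k)+2\sqrt{\eta_k}\,\delta_k/\tau\ge0$ satisfies
$$V_{k+1}\le V_k-\frac{\eta_ks_k^2}{4\tau^2}+C\eta_k^{3/2}.\tag{15}$$

Since $\delta_0\le\Phi(u_0)$, we can choose $\epsilon_0$ so that $2\sqrt{\eta_0}\,\delta_0/\tau+C\epsilon_0\le1$. By induction, (13) and (15) give $\Phi(u_k)\le\Phi(u_0)+3/2$, and so $u_k\in B_R$ for every $k$. It then follows from (15) that $V_k$ converges and $\sum\eta_ks_k^2<\infty$.

As $\sum\eta_k=\infty$, we have $\liminf s_k=0$. Moreover $|s_{k+1}-s_k|\le3L\eta_k$. For $a>0$, each sufficiently late passage of $s_k$ from below $a$ to above $2a$ therefore contributes at least $a^3/(6L)$ to $\sum\eta_ks_k^2$. There are only finitely many such passages, so $s_k\to0$.

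By (13) and the boundedness of $\delta_k$, we get $V_k-\Phi(u_k)\to0$. Claim 1 now follows from (13), Lemma 5.1 applied to $\hat u_k$, and the weak compactness of $\mathcal A$.

In Setting B, Lemma 5.1 shows that every weakly convergent subsequence of $(\hat u_k)$, hence of $(u_k)$, converges in norm to a critical control. Since $\|u_{k+1}-u_k\|\to0$, the set of limit points is compact and connected. If it is countable, it is a single point. ∎

### 5.2. Convergence in Setting C

**Theorem 5.3.** *Consider Setting C, and let $\Lambda$ be the constant of Theorem 4.2 on $B_{R+1}$. Let $N\in\mathbb N\cup\{\infty\}$, and suppose that*
$$\eta_k=\eta\le\frac1{5\Lambda},\qquad\sum_{k<N}\frac1{\beta_k}\le\frac1{2D^2}.$$
*Then the iterates (7) satisfy*
$$\sum_{k<N}\Big(\eta\|\nabla\Phi(u_k)\|^2+\delta(u_k,\zeta_k)\Big)\le2\big(\Phi(u_0)-\inf\Phi+\delta_0+1\big).\tag{16}$$
*In particular, $N=O(\varepsilon^{-2})$ steps produce an iterate with $\|\nabla\Phi(u_k)\|\le\varepsilon$ and $\delta(u_k,\zeta_k)\le\varepsilon^2$. If $N=\infty$, the following also hold.*

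1. *The values $\Phi(u_k)$ converge, $\nabla\Phi(u_k)\to0$ and $\delta_k\to0$.*
2. *For the dynamics of Setting B, $(u_k)$ is relatively compact in norm, and every weak limit point of $(u_k,\zeta_k)$ satisfies (6).*
3. *Suppose that $\|\nabla\Phi\|^2\ge2m_0(\Phi-\inf\Phi)$ on $B_R$ for some $m_0>0$, and that $\beta_k$ grows geometrically. Then $u_k$ converges to a minimizer at a geometric rate.*

For finite $N$, the theorem covers the constant-step rule of [3] with $\beta\ge2D^2N$. The inequality in claim 3 holds, for instance, for linear dynamics with additive noise, open-loop controls and convex $f$ and $g$, since $\Phi$ is then strongly convex.

*Proof.* Suppose $u_k\in B_R$. Since $\eta L\le1$, we have $u_{k+1}\in B_{R+1}$. We use (10), (11) and the identity
$$2\langle\nabla\Phi(u_k),p_k\rangle=\|\nabla\Phi(u_k)\|^2+\|p_k\|^2-\|\nabla\Phi(u_k)-p_k\|^2$$
to obtain
$$\Phi(u_{k+1})\le\Phi(u_k)-\frac\eta2\|\nabla\Phi(u_k)\|^2-\frac\eta2(1-\Lambda\eta)\|p_k\|^2+2\Lambda\eta\,\delta_k.$$
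By (12) and Lemma 4.1,
$$\delta_{k+1}\le\frac{2D^2}{\beta_k}+2\Lambda\eta^2\|p_k\|^2.$$
Add these inequalities and set $V_k=\Phi(u_k)+\delta_k$. The coefficient of $\|p_k\|^2$ is $-\frac\eta2(1-5\Lambda\eta)\le0$, and $2\Lambda\eta\le1/2$. Hence
$$V_{k+1}\le V_k-\frac12\Big(\eta\|\nabla\Phi(u_k)\|^2+\delta_k\Big)+\frac{2D^2}{\beta_k}.\tag{17}$$
By induction, $V_{k+1}\le V_0+1\le2\Phi(u_0)+1$ and $u_{k+1}\in B_R$ for all $k<N$. Summing (17) proves (16).

Let $N=\infty$. By (17), $V_k$ converges, and claim 1 follows from (16). Then (11) gives $p_k\to0$, and claim 2 follows from Lemma 5.1.

Under the assumptions of claim 3, (17) yields
$$V_{k+1}-\inf\Phi\le\big(1-\min\{\eta m_0,\tfrac12\}\big)(V_k-\inf\Phi)+\frac{2D^2}{\beta_k}.$$
So $V_k-\inf\Phi$ decays geometrically. By (17) and (11), so does $\|u_{k+1}-u_k\|=\eta\|p_k\|$, which proves the claim. ∎

Applying (14) with $\delta(u,\zeta)=0$ gives $\|u-\hat u\|/\tau\le4\|\nabla\Phi(u)\|$. A small gradient thus implies stationarity in the Moreau envelope sense used in [5, 6].

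**Corollary 5.4.** *In the additive case, let $\Lambda=2c+\max\{\ell_0,\kappa L_0\rho(|\xi|)\}$ and $\eta=1/(5\Lambda)$. Suppose that $u_0=0$, $\delta_0\le1$ and $\sum_{k<N}\beta_k^{-1}\le1/(2D^2)$. Then*
$$\min_{k<N}\|\nabla\Phi(u_k)\|^2\le\frac{10\Lambda}N\Big(\frac{L_0^2}{4c}+2\Big).$$
*For $\rho=\mathrm{CV@R}_\alpha$, gradient norm $\varepsilon$ is reached in $O(\varepsilon^{-2}\sqrt{\log(2/\alpha)})$ steps, with a constant independent of $\alpha$.*

By Lemma 4.1, one preliminary ascent step of size $D^2$ ensures $\delta_0\le1$.

*Proof.* By Theorem 4.3, the derivation of (17) is valid on all of $\mathcal U$, so (16) holds. By (4), $\Phi(u)\ge\Phi(0)-L_0\|u\|+c\|u\|^2$. Hence $\Phi(0)-\inf\Phi\le L_0^2/(4c)$, and the bound follows.

For CV@R, $\zeta\in\mathcal A$ and $t>0$, Jensen's inequality gives
$$t\,\mathbb E[\zeta|\xi|]\le\log\mathbb E[\zeta e^{t|\xi|}]\le\log(2/\alpha)+t^2/2.$$
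Optimizing in $t$ gives $\rho(|\xi|)\le\sqrt{2\log(2/\alpha)}$. ∎

## 6. Examples and Sharpness

In this section, $T=1$, $X_0=0$, $d=m=1$, controls are open loop, and $\xi=W_1$. We write $\Phi(a)$ for the value at the constant control $v\equiv a$. Unless stated otherwise, the cost is (2) with $f=0$.

### 6.1. The curvature bound is optimal

**Proposition 6.1.** *For every mixture concave $\rho$ and all $c,\kappa,L_0>0$, the concavity statement of Theorem 4.3 fails for some system if $\Lambda_\rho$ is replaced by a smaller number.*

*Proof.* Take $dX=v\,dt+\kappa^{-1}dW$ and $g(x)=L_0\sqrt{\epsilon^2+x^2}$. Suppose that a constant $\Lambda'$ works for every $\epsilon>0$. Taking the second difference at $v=0$ with $a=s/\kappa$, and letting $\epsilon\to0$, we get
$$2c+2\kappa L_0\,\frac{\rho(|\xi+s|)-\rho(|\xi|)}{s^2}\le\Lambda'\qquad\text{for all }s\ne0.$$
Let $Q_s$ be the quantile function of $|\xi+s|$. If $\mathsf N$ is the Gaussian distribution function, then
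$$\mathsf N(Q_s(t)-s)+\mathsf N(Q_s(t)+s)-1=t.$$
For fixed $Q\geq0$, the sum $\mathsf N(Q-s)+\mathsf N(Q+s)$ is nonincreasing in $|s|$, so $Q_s\ge Q_0$. Implicit differentiation gives $(Q_s-Q_0)/s^2\to Q_0/2$ on $(0,1)$.

Let $U$ be uniform and $\zeta\in\partial\rho(Q_0(U))$. Then
$$\rho(|\xi+s|)-\rho(|\xi|)\ge\mathbb E[\zeta\,(Q_s-Q_0)(U)].$$
Fatou's lemma now gives $\Lambda'\ge2c+\kappa L_0\rho(|\xi|)$. ∎

### 6.2. The structural assumptions cannot be dropped

Let $I=\int_0^1\sin W_t\,dt$. This variable is bounded, symmetric and not constant, so $\mathrm{CV@R}_\alpha(I)>0$ for $\alpha<1$.

*Unmatched noise.* Take $dX^1=dW$, $dX^2=v\sin X^1\,dt$, $g(x)=1+\sin x_2$ and $\rho=\mathrm{CV@R}_\alpha$ with $\alpha<1$. Then
$$\Phi(a)=1+|a|\,\mathrm{CV@R}_\alpha(I)+O(a^2),$$
which is not differentiable at $0$.

*A cost coupling state and control.* Take $dX=v\,dt+dW$, the same $\rho$, and the cost of Setting A with $f=w^2+1+\sin w\sin x$ and $g=0$. Then $J(a)=1+aI+O(a^2)$, and $\Phi$ has the same kink.

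*Law invariance without mixture concavity.* Take $dX=v\,dt+dW$ and the coherent risk measure $\rho(Z)=\mathbb EZ+\mathbb E(Z-\mathbb EZ)_+$. Let $g=1+g_0$, where $g_0$ is smooth, odd, nondecreasing, zero on $[-1,1]$ and equal to $1$ on $[2,\infty)$. The function $\bar g(a)=\mathbb Eg_0(a+\xi)$ is smooth, with $\bar g(0)=0$ and $\bar g'(0)>0$. Expanding the Gaussian density gives
$$\mathbb E\big(g_0(a+\xi)-\bar g(a)\big)_+=\mathbb E\big(g_0(\xi)-\bar g(a)\big)_++a\,\mathbb E[\xi\,g_0(\xi)_+]+O(a^2).$$
Since $g_0(\xi)$ has an atom at $0$, the first term on the right has a kink at $a=0$. So does $\Phi$.

### 6.3. Constant steps can make the solution unstable

The simulations of [3] suggest that $\gamma=0$ can be used with constant steps. The next result shows that, over an infinite number of iterations, no choice of constant steps guarantees stability.

**Proposition 6.2.** *There is a CV@R problem in the additive case whose only critical control is its minimizer $0$, with multiplier $\bar\zeta$, and which has the following property. For all constant steps $\eta,\beta>0$, there is $\bar a>0$ such that the iterates started from $\zeta_0=\bar\zeta$ and any constant control $a_0\in(0,\bar a)$ leave $B_{\bar a}$.*

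*Proof.* Take $dX=v\,dt+dW$, $g(x)=1-e^{-x^2/2}$, $\alpha=\mathbb P(|\xi|>1)$ and $\bar\zeta=\alpha^{-1}\mathbf 1_{|\xi|>1}$. Since $g''<0$ for $|x|>1$, we can choose $c>0$ such that
$$\omega=-\mathbb E[\bar\zeta g''(\xi)]-2c>0.$$
The function $a\mapsto\rho(g(a+\xi))$ is nondecreasing in $|a|$. Hence $\langle\nabla\Phi(v),v\rangle\ge2c\|v\|^2$, and $0$ is the only critical control.

The iterates are constant controls $a_k$. As long as they lie in $[-1,1]$,
$$a_{k+1}=(1+\eta\omega)a_k+O\big(a_k^2+\|\zeta_k-\bar\zeta\|_1\big).\tag{18}$$
Here and below, constants may depend on $\eta$ and $\beta$. Inequality (8) with $\zeta=\bar\zeta$ gives
$$\|\zeta_{k+1}-\bar\zeta\|_2^2+2\beta\,\delta(a_k,\zeta_{k+1})\le\|\zeta_k-\bar\zeta\|_2^2+2\beta\,\delta(a_k,\bar\zeta).$$
By (12), $\delta(a_k,\bar\zeta)\le Ca_k^2$ and $\delta(0,\zeta_{k+1})\le2\delta(a_k,\zeta_{k+1})+Ca_k^2$. With $A_k^2=\sum_{j<k}a_j^2$, it follows that
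$$\|\zeta_k-\bar\zeta\|_2^2+\delta(0,\zeta_k)\le CA_k^2.$$
Moreover, $\delta(0,\zeta)=\mathbb E\big[|\zeta-\bar\zeta|\,|g(\xi)-g(1)|\big]$ for $\zeta\in\mathcal A$. For $0<r\le1$, splitting according to whether $\big||\xi|-1\big|\le r$ gives
$$\|\zeta_k-\bar\zeta\|_1\le C\big(\sqrt r\,A_k+A_k^2/r\big).$$
If $0<A_k\le1$, the choice $r=A_k^{2/3}$ bounds this by $CA_k^{4/3}$.

Suppose that $a_{j+1}\ge(1+\eta\omega/2)a_j>0$ for all $j<k$. Then $A_k\le Ca_k$, so the error in (18) is $O(a_k^{4/3})$ for small $a_k$. The same growth inequality therefore holds for $j=k$, provided $a_k\le\bar a$ with $\bar a$ small enough. By induction, $a_k$ grows geometrically until it exceeds $\bar a$. ∎

With the growing ascent steps of Theorem 5.3, the iterates of this example converge to $0$.

## 7. Conclusion and future directions

The concavifying parameter of [3] can be removed. With decreasing descent steps, the plain iteration converges in norm to the exact critical set in Setting B, for every finite coherent risk measure on $L^2$. In Setting C, the noise makes the objective smooth. A constant descent step with growing ascent steps then gives an $O(\varepsilon^{-2})$ bound.

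Several questions remain open. We do not know whether weak limit points are critical in Setting A, nor whether $\varepsilon^{-2}$ is the optimal order within Setting C. Sampling and time discretization errors are not treated here. Control-dependent diffusions need a different argument, because the laws of nearby trajectories may then be mutually singular.

## Appendix A. Technical proofs

We use the following standard consequence of the Burkholder–Davis–Gundy (BDG) and Grönwall inequalities. Let
$$Z_t=H_t+\int_0^ta_s\,ds+\int_0^ta_s'\,dW_s,$$
where $H$ is continuous and adapted, $|a_s|\le m(s)|Z_s|$ with $m\in L^2(0,T)$ deterministic, and $|a_s'|\le C|Z_s|$. Then, for $r\ge2$,
$$\|Z^*\|_r\le C\|H^*\|_r,\tag{19}$$
with a constant depending on $m$ only through a bound on its $L^2$ norm. Throughout the appendix, constants are uniform over controls in a fixed ball.

### A.1. Proof of Lemma 3.1

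For both types of dynamics, the closed-loop drift $b_u(t,x)=b(t,x,v(t)+K_\lambda(x))$ satisfies
$$|b_u(t,0)|+|\partial_xb_u(t,x)|\le C(1+|v(t)|).$$
So (1) has a unique strong solution, and $X_u^*$ has bounded moments of all orders.

Let $h=(\nu,\mu)$ and $X=X_u$, and set
$$\Delta=X_{u+h}-X,\qquad S=1+X^*+X_{u+h}^*,\qquad\Theta=\Delta^*+|\mu|.$$
Apply (19) to $\Delta$, with $H_t=\int_0^t(b_{u+h}-b_u)(s,X_s)\,ds$. This gives $\|\Theta\|_r\le C\|h\|$. In Setting B, it gives the finer bound
$$\|\Theta\|_r\le C|\mu|+C\Big\|\sup_{t\le T}\Big|\int_0^tG(s,X_s)\nu(s)\,ds\Big|\Big\|_r.\tag{20}$$

The difference $e$ of the two control values satisfies
$$|e-\nu|\le CS\Theta,\qquad e=\nu+\partial_\lambda K\,\mu+\partial_xK\,\Delta+O(\Theta^2).$$
The first-order Taylor remainder of $b$ in $(\Delta,e)$ is $O(|\Delta|^2+|e|^2)$ for the dynamics of Setting A. It is $O((1+|w|)|\Delta|^2+|\Delta||e|)$ for those of Setting B. In both cases, its time integral is at most $CQ$, where
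$$Q=S^2\Theta^2+\Theta\|h\|+\iota\|h\|^2,$$
with $\iota=1$ in the first case and $\iota=0$ in the second. The remainder of $\sigma$ is $O(|\Delta|^2)$. Applying (19) and BDG to $\Delta-Y$ gives $\|(\Delta-Y)^*\|_r\le C\|Q\|_r$. Likewise, $\|Y^*\|_r\le C\|h\|$.

Along the trajectory, $|\nabla f|\le C(S+|v(t)|)$ and $|\nabla g|\le CS$. This gives the first two bounds of the lemma, with $DJ$ defined by (9). Expanding $f$ and $g$ bounds the remainder of the integral and terminal costs by $C(S(\Delta-Y)^*+Q)$. In Setting B, this uses that $f$ does not depend on $w$. By Hölder's inequality, the $L^r$ norm of this remainder is at most
$$C\big(\|\Theta\|_{8r}^2+\|h\|\,\|\Theta\|_{8r}+\iota\|h\|^2\big)\le C\|h\|^2.\tag{21}$$
The penalty $c\|u\|^2$, when present, adds $c\|h\|^2$. ∎

### A.2. Proof of Lemma 5.1

For claim 1, $J(y_k)\to J(y)$ in $L^2$, so $\delta(y,z)=0$. Passing to the limit in (5) gives
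$$\mathcal L(y+h,z)\ge\mathcal L(y,z)-\tfrac\ell2\|h\|^2\qquad\text{for }\|h\|\le1.$$
Hence $\nabla\mathcal L(y,z)=0$.

For claim 2, let $h_k=y_k-y=(\nu_k,\mu_k)\rightharpoonup0$, so that $\mu_k\to0$. On each path, the functions $t\mapsto\int_0^tG(s,X_y(s))\nu_k(s)\,ds$ are equicontinuous and tend to zero pointwise, hence uniformly. They are bounded by a deterministic constant. By (20) and dominated convergence, $\|\Theta_k\|_r\to0$ for every $r$. Thus $J_X(y_k)\to J_X(y)$ in $L^2$.

Now apply the first bound in (21), with $\iota=0$, at the point $y_k$ with increment $-h_k$. It gives $DJ_X(y_k)h_k\to0$ in $L^2$. Therefore
$$2c\langle y_k,h_k\rangle=\langle\nabla\mathcal L(y_k,z_k),h_k\rangle-\mathbb E[z_k\,DJ_X(y_k)h_k]\to0.$$
Since also $\langle y,h_k\rangle\to0$, we conclude that $\|h_k\|\to0$. ∎

### A.3. Proof of Theorem 4.2

We first reduce second differences of $\rho$ to second differences of expectations. For $0\le Z\in L^2$, let $\mathcal C(Z)$ be the set of Lipschitz, convex, nondecreasing functions $\varphi$ on $[0,\infty)$ such that $\varphi(0)=0$ and
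$$\varphi_-'(Z)\le\zeta\quad\text{almost surely, for some }\zeta\in\mathcal A.$$
Here $\varphi'_-$ is the left derivative, with $\varphi_-'(0)=0$. By convexity, $0\le\varphi(Z)\le\zeta Z$.

**Lemma A.1.** *If $\rho$ is mixture concave and $Z,Z_+,Z_-\in L^2$ are nonnegative, then*
$$\rho(Z_+)+\rho(Z_-)-2\rho(Z)\le\sup_{\varphi\in\mathcal C(Z)}\mathbb E\big[\varphi(Z_+)+\varphi(Z_-)-2\varphi(Z)\big].$$

*Proof.* Let the law of $Z'$ be the average of the laws of $Z_+$ and $Z_-$. Then $\rho(Z_+)+\rho(Z_-)\le2\rho(Z')$. Write $P(y)=\mathbb P(Z>y)$ and $\tilde P(y)=\mathbb P(Z'>y)$.

Pick $\zeta'\in\partial\rho(Z')$, and let $\pi$ be its nonincreasing rearrangement on $(0,1)$. Since the space has no atoms, $Z$ is a nonincreasing function of a uniform variable $U$. Thus $\{Z>y\}=\{U<P(y)\}$ almost surely. The dual set of a law-invariant coherent risk measure is closed under equality in law [19], so $\zeta=\pi(U)\in\mathcal A$.

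Set $\pi_j=\min\{\pi,j\}$, extended to $0$ and $1$ by its limits. Define
$$\chi_j(s)=\int_0^s\pi_j,\qquad\varphi_j(z)=\int_0^z\pi_j(P(y))\,dy.$$
The function $y\mapsto\pi_j(P(y))$ is nonnegative, bounded and nondecreasing. It is at most $\pi(U)$ for $y<Z$. Hence $\varphi_j\in\mathcal C(Z)$.

For any event $E$, we have $\mathbb E[\zeta'\mathbf 1_E]\le\int_0^{\mathbb P(E)}\pi$. The layer-cake formula and monotone convergence then give
$$\rho(Z')=\mathbb E[\zeta'Z']\le\lim_j\int_0^\infty\chi_j(\tilde P(y))\,dy.$$
Similarly,
$$\int_0^\infty\chi_j(P(y))\,dy\le\mathbb E[\zeta Z]\le\rho(Z).$$
Finally, by concavity of $\chi_j$,
$$\int_0^\infty\big(\chi_j(\tilde P)-\chi_j(P)\big)\,dy\le\int_0^\infty\pi_j(P)(\tilde P-P)\,dy=\mathbb E\varphi_j(Z')-\mathbb E\varphi_j(Z).$$
Since $2\mathbb E\varphi_j(Z')=\mathbb E\varphi_j(Z_+)+\mathbb E\varphi_j(Z_-)$, the lemma follows. ∎

We now prove the theorem on a ball $B_\varrho$, with all constants taken on $B_{\varrho+3}$. Fix $u\in B_{\varrho+2}$ and $h=(\nu,\mu)$ with $\|h\|\le1$. Set $X=X_u$ and $Z=J_X(u)$.

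**Step 1: linearization of the drift.** Define
$$\tilde b_\pm(t,x)=b_u(t,x)\pm\partial_wb\big(t,x,v(t)+K_\lambda(x)\big)\big(\nu(t)+\partial_\lambda K_\lambda(x)\mu\big).$$
These drifts are locally Lipschitz and of linear growth in $x$, with coefficients bounded in $L^2(0,T)$. The corresponding equations, with diffusion $\sigma$ and initial condition $X_0$, have pathwise unique strong solutions $\tilde X_\pm$. All moments of $\tilde X_\pm^*$ are bounded.

By Taylor's formula,
$$|b_{u\pm h}-\tilde b_\pm|(t,x)\le C\big(|\nu(t)|^2+(1+|x|^2)|\mu|^2\big).$$
Apply (19) with $H_t=\int_0^t(b_{u\pm h}-\tilde b_\pm)(s,\tilde X_\pm(s))\,ds$. This gives $\|(X_{u\pm h}-\tilde X_\pm)^*\|_4\le C\|h\|^2$. Let $Z_\pm$ be the state cost of the path $\tilde X_\pm$. Since $\nabla f$ and $\nabla g$ grow at most linearly,
$$\|J_X(u\pm h)-Z_\pm\|_2\le C\|h\|^2.\tag{22}$$

**Step 2: change of measure.** Set
$$\theta_t=\Gamma(t,X_t,w_t)\big(\nu(t)+\partial_\lambda K_\lambda(X_t)\mu\big),\qquad M=\int_0^\cdot\theta\cdot dW,\qquad\mathcal E^\pm=e^{\pm M-\langle M\rangle/2}.$$
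Then $\langle M\rangle_T\le C\,\Xi^2\|h\|^2$, where $\Xi=1+\sup_t|\partial_\lambda K_\lambda(X_t)|$.

We claim that $\mathbb Ee^{a\Xi^2}\le C$ for some uniform $a>0$. This is clear if $\partial_\lambda K$ is bounded. If $\sigma$ is bounded, Grönwall's lemma gives $\Xi\le C\big(1+(\int\sigma\,dW)^*\big)$. The martingale on the right has bounded quadratic variation, so its supremum has Gaussian tails.

Hence there is a uniform $h_0\in(0,1]$ such that $\mathbb Ee^{496\langle M\rangle_T}\le C$ whenever $\|h\|\le h_0$. For such $h$, Novikov's condition holds. By (3) and Girsanov's theorem, $X$ is a weak solution of the equation with drift $\tilde b_\pm$ under the measure $\mathcal E_T^\pm\,\mathbb P$. Pathwise uniqueness implies uniqueness in law [20, Section 5.3]. Therefore
$$\mathbb E\varphi(Z_\pm)=\mathbb E[\mathcal E_T^\pm\varphi(Z)]\qquad\text{for all }\varphi\in\mathcal C(Z).\tag{23}$$

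By the Cauchy–Schwarz inequality, $\mathbb E(\mathcal E_T^\pm)^r\le\big(\mathbb Ee^{(2r^2-r)\langle M\rangle_T}\big)^{1/2}$. Taking $r=16$ and using Doob's inequality gives $\|(\mathcal E^\pm)^*\|_{16}\le C$. Since $d\mathcal E^\pm=\pm\mathcal E^\pm dM$, BDG gives
$$\|(\mathcal E^\pm-1)^*\|_8\le C\|(\mathcal E^\pm)^*\|_{16}\,\|\langle M\rangle_T^{1/2}\|_{16}\le C\|h\|.$$
Moreover, $\mathcal E_T^++\mathcal E_T^--2=\int_0^T(\mathcal E^+-\mathcal E^-)\,dM$. A second application of BDG yields
$$\|\mathcal E_T^++\mathcal E_T^--2\|_4\le C\|(\mathcal E^+-\mathcal E^-)^*\|_8\,\|\langle M\rangle_T^{1/2}\|_8\le C\|h\|^2.\tag{24}$$

**Step 3: semiconcavity.** Let $\varphi\in\mathcal C(Z)$, with associated $\zeta\in\mathcal A$. By (23), (24) and $0\le\varphi(Z)\le\zeta Z$,
$$\mathbb E[\varphi(Z_+)+\varphi(Z_-)-2\varphi(Z)]\le\|\zeta\|_2\,\|Z\|_4\,\|\mathcal E_T^++\mathcal E_T^--2\|_4\le C\|h\|^2.$$
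Combine this with Lemma A.1, (22), the Lipschitz continuity of $\rho$, and $\Phi=c\|\cdot\|^2+\rho(J_X)$. We obtain a constant $\Lambda$, which we take at least $\max\{\ell,L\}$, such that
$$\Phi(u+h)+\Phi(u-h)-2\Phi(u)\le\Lambda\|h\|^2\qquad\text{for }u\in B_{\varrho+2},\ \|h\|\le h_0.$$
Thus $\Phi-\frac\Lambda2\|\cdot\|^2$ is continuous and locally midpoint concave on $B_{\varrho+2}$. It is therefore concave there.

**Step 4: conclusion.** Let $u,u+h\in B_{\varrho+1}$ and $p\in\partial\Phi(u)$. By (5),
$$\Phi(u+th)\ge\Phi(u)+t\langle p,h\rangle-\tfrac\ell2t^2\|h\|^2.$$
Consider the concave function
$$t\mapsto\Phi(u+th)-\Phi(u)-t\langle p,h\rangle-\tfrac\Lambda2t^2\|h\|^2.$$
It vanishes at $0$ and is at least $-Ct^2$ on both sides of $0$, so it is nonpositive. The two bounds together show that $\Phi$ is differentiable, that $p=\nabla\Phi(u)$, and that (10) holds on $B_{\varrho+1}$.

Let $E(u,h)$ be the Taylor remainder in (10). For $u\in B_\varrho$ and $\|h'\|=\|h\|\le1/2$,
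$$\langle\nabla\Phi(u+h)-\nabla\Phi(u),h'\rangle=E(u,h+h')-E(u,h)-E(u+h,h')\le3\Lambda\|h\|^2.$$
Hence $\nabla\Phi$ is Lipschitz on $B_\varrho$.

Finally, let $u\in B_\varrho$, $\zeta\in\mathcal A$ and $e=\nabla\Phi(u)-\nabla\mathcal L(u,\zeta)$. By (5) and (10), whenever $u+h\in B_{\varrho+1}$,
$$0\le\delta(u+h,\zeta)\le\delta(u,\zeta)+\langle e,h\rangle+\Lambda\|h\|^2.$$
The choice $h=-e/(2\Lambda)$ has norm at most $L/\Lambda\le1$, and it gives (11). By (11), $\langle e,h\rangle\le\delta(u,\zeta)+\Lambda\|h\|^2$ for every $h$. Substituting this into the last display gives (12). ∎

### A.4. Proof of Theorem 4.3

Fix $u$ and $h$, and let $s=\|\Gamma h\|_{L^2(0,T)}\le\kappa\|h\|$. If $s=0$, then $J_X(u\pm h)=J_X(u)$, and (25) below is immediate. Otherwise, set
$$\xi=\frac1s\int_0^T\Gamma h\cdot dW,\qquad N_t=\int_0^t\sigma\,dW-\frac\xi s\int_0^t\sigma\Gamma h\,dr.$$
The standard Gaussian $\xi$ and the process $N$ are jointly Gaussian and uncorrelated, hence independent.

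Let $F(x)\ge0$ be the state cost obtained with the forcing path $N$ and the control $u+(x/s)h$. The random function $F$ is independent of $\xi$. By (4), it is Lipschitz with constant $a=L_0\|h\|/s$. By construction,
$$Z=J_X(u)=F(\xi),\qquad J_X(u\pm h)=F(\xi\pm s).$$

Let $\varphi\in\mathcal C(Z)$, with associated $\zeta\in\mathcal A$, and set $H=\varphi\circ F$. Both $F$ and $H$ are differentiable at almost every $x$. At such a point, if $F'(x)=0$ then $H'(x)=0$. If $F'(x)\ne0$, approaching $x$ from the side on which $F$ is smaller gives $H'(x)=\varphi_-'(F(x))F'(x)$. Hence $|H'(\xi)|\le a\zeta$ almost surely.

Conditioning on $N$ and shifting the Gaussian density, we get
$$\begin{aligned}\mathbb E[H(\xi+s)+H(\xi-s)-2H(\xi)]&=\int_0^s\mathbb E[H'(\xi+r)-H'(\xi-r)]\,dr\\&=2\int_0^se^{-r^2/2}\,\mathbb E[H'(\xi)\sinh(r\xi)]\,dr\\&\le2a\int_0^s\rho\big(\sinh(r|\xi|)\big)\,dr.\end{aligned}$$
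For $r\le1$, we have $\big\|\sinh(r|\xi|)-r|\xi|\big\|_2\le Cr^3$. So for $s\le1$, the last expression is at most $as^2\big(\rho(|\xi|)+Cs^2\big)$. Also $as^2\le\kappa L_0\|h\|^2$. Lemma A.1 now gives, uniformly in $u$ and for small $h$,
$$\Phi(u+h)+\Phi(u-h)-2\Phi(u)\le\big(\Lambda_\rho+C\|h\|^2\big)\|h\|^2.\tag{25}$$

For every $\epsilon>0$, the continuous function $\Phi-\frac{\Lambda_\rho+\epsilon}2\|\cdot\|^2$ is thus locally midpoint concave, hence concave. Letting $\epsilon\to0$ proves the first claim.

By (4), the second inequality of (5) holds on all of $\mathcal U$ with $\ell=2c+\ell_0$. Step 4 of Appendix A.3 then applies with no restriction on $u$ or $h$, so the condition $\Lambda\ge L$ is not needed. This gives (10)–(12) with $\Lambda=\max\{\Lambda_\rho,2c+\ell_0\}$. ∎
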